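\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb}
\usepackage[letterpaper]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title[Average optimality under capacity constraints]{A short proof of the average optimality of Bayesian assignment rules under capacity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

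\begin{abstract}
We give a half-page proof of the theorem of \citet{SI} that the Bayesian
treatment assignment rule is average optimal under capacity constraints.
The proof uses only Tonelli's theorem and the convexity of the set of
couplings. It also reveals that the separation assumption of the theorem
makes the planner indifferent among all feasible assignments wherever it
holds. We therefore show, by an elementary argument, that the Bayesian rule
minimizes local average risk without that assumption. If separation is
imposed at one parameter value only, the convergence in distribution asserted
by the theorem can fail. It holds when there are no first-order ties.
\end{abstract}

\maketitle

\section{Introduction}

A planner with fewer vouchers than applicants must decide who receives them,
using a sample that reveals the treatment effects only imperfectly.
\citet{SI}, henceforth SI, model her choice as a coupling of the covariate
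distribution with the distribution of available treatments. Their main result
(Theorem 3.3 there) says that the rule maximizing posterior expected welfare
belongs to a class $\D$ of convergent rules and has the least asymptotic
average risk in that class. Its proof takes seventeen lemmas. It goes through
a Gaussian limit experiment, the Bernstein--von Mises theorem, the directional
derivative of the transport value, and a penalized argmax argument in
Wasserstein space. How much of this does the theorem need?

We show that two observations suffice. First, the average risk is a constant
multiple of the Bayes risk, so the Bayesian rule minimizes it at every sample
size and among all rules. Second, SI assume a welfare gap between optimal and
suboptimal couplings. Couplings can be mixed, so such a gap exists only if no
coupling is suboptimal. Membership in $\D$ follows at once.

The second observation also means that the hypotheses of the theorem are
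degenerate. The class $\D$ places conditions at every parameter value, and if
the gap is present at every value, regret vanishes identically. One might
hope to keep the whole conclusion while assuming the gap at a single point.
We show by example that this is false, and we prove what survives. Optimality
needs no gap at all. It holds exactly when risk is averaged with the planner's
prior, and in a localized form when any other weight is used. Convergence in
distribution holds at a point with a gap if there are no first-order ties.
These additions are not used in the proof of the main theorem.

\subsection{Related literature}

The decision-theoretic study of treatment assignment goes back to
\citet{Manski} and \citet{Dehejia}, and the local average risk criterion to
\citet{HP}. Apart from SI, the closest paper is \citet{CMS}, who treat finitely
many actions with directionally differentiable payoffs. With finitely many
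actions a welfare gap is automatic, which is why the degeneracy does not
arise there. The condition of no first-order ties is theirs. Our references
to SI are to the version of September 10, 2025. A later version is
\citet{SI26}, whose proofs we have not been able to consult.

The tools we use are classical. That minimizing posterior loss minimizes Bayes
risk is in \citet{Wald}. \citet[Section 3.3]{CMS} recall this fact, together
with the change of variables to the local parameter, to motivate their
criterion. Our point is that it already proves optimality under the criterion
of SI, in which the limit is taken outside the integral.

The supplementary results use a statistic built from truncated scores, as in
\citet[Lemma 10.3]{vdV}, and from weak neighborhoods, as in \citet{Schwartz} and
\citet{CB}. We handle Bayes rules through unnormalized likelihood ratios in the
manner of \citet{IH}. A reduction to nearly optimal actions, related to one in
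Appendix~\ref{app:local}, appears in the local minimax analysis of
\citet[Lemma B.2]{YY}.

\subsection{Structure of the paper}

Section~\ref{sec:setting} describes the model, Section~\ref{sec:opt} states the
results, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:main} contains
the whole proof of the main theorem. Appendices~\ref{app:local}
and~\ref{app:eg} contain the supplementary proofs and examples.

\subsection{Notation}

We write $Pf=\int f\dd P$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$.
The closed ball of radius $L$ about $0\in\R^k$ is $B_L$, the supremum norm is
$\norm{\cdot}_\infty$, and $\rightsquigarrow$ is convergence in distribution.

\section{Setting}\label{sec:setting}

\subsection{The planner's problem as optimal transport}

Covariates have a known distribution $F_X$ on $\mathcal X$, and capacity fixes
the distribution $F_T$ of treatments on $\mathcal T$. The planner chooses from
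the set $\M$ of couplings of $F_X$ and $F_T$, which carries the Wasserstein
distance $d_W$ of order one. The set $\M$ is convex. Since
$\mathcal X\times\mathcal T$ will be a compact metric space, $\M$ is compact and
$d_W$ metrizes weak convergence. Given a utility $w(\theta,x,t)$ with
$\theta\in\Theta\subset\R^k$, welfare and regret are
\[
W(\theta,\mu)=\int w(\theta,x,t)\dd\mu(x,t),\qquad
\ell(\theta,\mu)=\max_{\mu'\in\M}W(\theta,\mu')-W(\theta,\mu).
\]
For $\theta_0\in\Theta$, put $A_0=\arg\max_{\mu\in\M}W(\theta_0,\mu)$.

\subsection{The data generating process}

The sample $Z^n=(Z_1,\dots,Z_n)$ is i.i.d.\ from $P_\theta$, which has a jointly
measurable density $p_\theta$ with respect to a $\sigma$-finite measure
$\lambda$. A \emph{rule} $\mu_n$ is a measurable map from samples to $\M$. Let
$\theta_{nh}=\theta_0+h/\sqrt n$. Integrals in $h$ involving $\theta_{nh}$ are
restricted to $\theta_{nh}\in\Theta$.

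Let $\D(\theta_0)$ consist of the sequences $\{\mu_n\}$ such that, for every
$h\in\R^k$,
\begin{equation}\label{eq:D}
\mu_n\text{ converges in distribution under }P^n_{\theta_{nh}},
\qquad \sqrt n\,P^n_{\theta_{nh}}(\mu_n\notin A_0)\to0.
\end{equation}
The class considered by SI is $\D=\bigcap_{\theta_0\in\Theta}\D(\theta_0)$.

\section{Optimal decisions}\label{sec:opt}

\subsection{Decision theoretic framework and rules}

The risk of a rule is $R(\mu_n,\theta)=\E_\theta\,\ell(\theta,\mu_n(Z^n))$. A
\emph{weight} is a probability density $\omega$ on $\Theta$ that is continuous
and positive at $\theta_0$. Set
\begin{equation}\label{eq:J}
J_n(\mu_n;\omega)=\int\sqrt n\,R(\mu_n,\theta_{nh})\,\omega(\theta_{nh})\dd h.
\end{equation}
A sequence in $\D$ is \emph{average optimal} if it minimizes
$\liminf_nJ_n(\mu_n;\omega)\in[0,\infty]$ over $\D$. SI denote both the weight and
the planner's prior density by $\pi$. We allow the two to differ.

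Let $m_n(z)=\int p^n_\theta(z)\pi(\theta)\dd\theta$. The posterior density is
$\pi_n(\theta|z)=p^n_\theta(z)\pi(\theta)/m_n(z)$, and we set it equal to $\pi$
when $m_n(z)\in\{0,\infty\}$. A \emph{Bayesian rule} is a rule with
\begin{equation}\label{eq:bayes}
\mu_n^B(z)\in\M_{opt}(z):=\arg\max_{\mu\in\M}\int W(\theta,\mu)\pi_n(\theta|z)\dd\theta .
\end{equation}
SI break ties by minimizing $H(\mu)=d_W(\mu,\nu)^2$ over $\M_{opt}(z)$, where
$\nu\in\M$ is fixed. They obtain this choice as the limit, as
$\varepsilon\downarrow0$, of the maximizers of posterior welfare penalized by
$\varepsilon H$. Theorem~\ref{thm:main} refers to their rule. Our other results
hold for every Bayesian rule.

\subsection{An optimality result for the Bayesian rule}

The assumptions are those of SI, with the same numbers. Here $\theta_0$ is an
arbitrary point of $\Theta$, as in the definition of $\D$.

\begin{assu}\label{a:model}
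The set $\Theta$ is open. The model is differentiable in quadratic mean (DQM)
at $\theta_0$, with score $s$ and finite nonsingular information
$I_0=P_{\theta_0}ss^\top$. For $\theta,\theta'$ near $\theta_0$,
$D_{\mathrm{KL}}(p_\theta\Vert p_{\theta'})\le2(\theta-\theta')^\top I_0(\theta-\theta')$.
The model is sound: $\theta\mapsto P_\theta$ is a homeomorphism onto its image
in the weak topology.
\end{assu}

\begin{assu}\label{a:compact}
The metric space $\mathcal X\times\mathcal T$ is compact.
\end{assu}

\begin{assu}\label{a:w}
Each $w(\cdot,x,t)$ is bounded and continuous, and the family
$\{w(\theta,\cdot):\theta\in\Theta\}$ is equicontinuous.
\end{assu}

\begin{assu}\label{a:diff}
For each $h$ there is a continuous function $\dot w_{\theta_0}(\cdot\,;h)$ on
$\mathcal X\times\mathcal T$ such that
$r_j^{-1}\{w(\theta_0+r_jh_j,\cdot)-w(\theta_0,\cdot)\}\to\dot w_{\theta_0}(\cdot\,;h)$
uniformly whenever $r_j\downarrow0$ and $h_j\to h$. For some $p$,
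$\norm{\dot w_{\theta_0}(\cdot\,;h)}_\infty\le1+\norm h^p$.
\end{assu}

\begin{assu}\label{a:prior}
The density $\pi$ is positive, continuous and bounded, and has a finite $p$th
moment.
\end{assu}

\begin{assu}[Separation]\label{a:gap}
For some $K=K(\theta_0)$, we have $W(\theta_0,\mu)>K\ge W(\theta_0,\mu')$ whenever
$\mu\in A_0$ and $\mu'\in\M\setminus A_0$.
\end{assu}

By equicontinuity and compactness, for each $\eta>0$ every function
$w(\cdot,x,t)$ is uniformly within $\eta$ of one of finitely many such functions.
So Assumptions~\ref{a:compact} and~\ref{a:w} make $\theta\mapsto w(\theta,\cdot)$
bounded and continuous in the supremum norm. Hence $W$ and $\ell$ are bounded
and jointly continuous, and the maxima above are attained.

\begin{prop}\label{prop:two}
Let Assumptions~\ref{a:compact} and~\ref{a:w} hold, and fix $\theta_0$.
\begin{enumerate}
\item[(i)] $J_n(\mu_n^B;\pi)\le J_n(\mu_n;\pi)$ for every $n$ and every rule $\mu_n$.
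\item[(ii)] If Assumption~\ref{a:gap} holds at $\theta_0$, then $A_0=\M$.
\end{enumerate}
\end{prop}

\begin{thm}[SI, Theorem 3.3]\label{thm:main}
Let Assumptions~\ref{a:model}--\ref{a:gap} hold. Then $\{\mu_n^B\}$ belongs to
$\D$, and it is average optimal for every $\theta_0$ and every weight.
\end{thm}

\begin{proof}
Both results are proved in Appendix~\ref{app:main}.
\end{proof}

\begin{rmk}
SI write no quantifier on $\theta_0$ in Assumption~\ref{a:gap}. We read it at every
$\theta_0$ because $\D$ requires \eqref{eq:D} at every $\theta_0$, and because the
proof of their Lemma A.3 applies it at an arbitrary $\theta_0$. If it is imposed
at one point only, the theorem is false, even with $\D(\theta_0)$ in place of $\D$
(Example~\ref{eg:osc}).
\end{rmk}

\subsection{When separation holds at one point, or nowhere}

Suppose separation holds at a given $\theta_0$ only. Proposition~\ref{prop:two}
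still gives the optimality inequality for $\omega=\pi$ and the second condition
in \eqref{eq:D}. What remains is optimality for other weights and convergence in
distribution.

The integral \eqref{eq:J} ranges over all of $\Theta$, so it depends on the weight
far from $\theta_0$. For a statement free of the prior it has to be localized. Let
$J_{n,L}$ be the same integral restricted to $h\in B_L$, and put
\[
J_{\mathrm{loc}}(\{\mu_n\};\omega)=\lim_{L\to\infty}\liminf_{n\to\infty}J_{n,L}(\mu_n;\omega).
\]
If $\sqrt nR(\mu_n,\theta_{nh})$ converges for each $h$ and is uniformly bounded on
balls, this equals $\omega(\theta_0)\int\lim_n\sqrt nR(\mu_n,\theta_{nh})\dd h$. That
is the limit-experiment quantity with which SI work in their Lemma A.2.

We say that there are \emph{no first-order ties} at $\theta_0$ if, for Lebesgue
almost every $\delta\in\R^k$, the map
\[
\mu\mapsto\iint\dot w_{\theta_0}(x,t;u)\dd N(\delta,I_0^{-1})(u)\dd\mu(x,t)
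\]
has a unique maximizer $\mu_\infty(\delta)$ on $A_0$.

\begin{thm}\label{thm:local}
Let Assumptions~\ref{a:model}--\ref{a:prior} hold, and fix $\theta_0$.
\begin{enumerate}
\item[(i)] $J_{\mathrm{loc}}(\{\mu_n^B\};\omega)\le J_{\mathrm{loc}}(\{\mu_n\};\omega)$
for every weight $\omega$ and every sequence of rules $\{\mu_n\}$.
\item[(ii)] If Assumption~\ref{a:gap} holds at $\theta_0$ and there are no first-order
ties at $\theta_0$, then $\{\mu_n^B\}\in\D(\theta_0)$. Under $P^n_{\theta_{nh}}$,
$\mu_n^B\rightsquigarrow\mu_\infty(\Delta)$ with $\Delta\sim N(h,I_0^{-1})$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{rmk}
The condition on ties cannot be dropped from (ii), however exact ties in
\eqref{eq:bayes} are broken (Example~\ref{eg:osc}). Localization cannot be dropped
from (i), even with separation at $\theta_0$ and competitors in $\D$
(Example~\ref{eg:weight}).
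\end{rmk}

\section{Conclusion}\label{sec:concl}

The average optimality theorem of SI follows from the finite-sample Bayes
property and the convexity of the action space. Its practical recommendation,
to maximize posterior expected welfare, does not depend on the separation
assumption. That assumption serves only to place the Bayesian rule in $\D$, and
the risk comparisons can be made without restricting attention to $\D$.

\appendix

\section{Proofs of Proposition \ref{prop:two} and Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
(i). Since $\ell\ge0$, the substitution $\theta=\theta_{nh}$ and Tonelli's theorem give
\[
J_n(\mu_n;\pi)=n^{(k+1)/2}\int\left[\int\ell(\theta,\mu_n(z))\,\pi_n(\theta|z)\dd\theta\right]m_n(z)\dd\lambda^n(z).
\]
The bracket is a finite term that does not depend on the rule, minus the
posterior expected welfare of $\mu_n(z)$. By \eqref{eq:bayes}, $\mu_n^B(z)$ minimizes
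it for every $z$.

(ii). Take $\mu\in A_0$ and suppose that some $\mu'\in\M$ lies outside $A_0$. For
$0<r<1$, the coupling $(1-r)\mu+r\mu'$ has strictly smaller welfare at $\theta_0$
than $\mu$, so it too lies outside $A_0$. Assumption~\ref{a:gap} gives
\[
(1-r)W(\theta_0,\mu)+rW(\theta_0,\mu')\le K<W(\theta_0,\mu).
\]
Letting $r\downarrow0$ yields a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:two}(ii), $W(\theta,\cdot)$ is constant on $\M$ for each
$\theta$. Posterior expected welfare is then constant on $\M$ as well. The only
minimizer of $H$ on $\M$ is $\nu$, so every penalized maximizer equals $\nu$, and
$\mu_n^B(z)=\nu$ for all $n$ and $z$. This sequence converges in distribution and
never leaves $A_0=\M$, whatever $\theta_0$ and $h$ are. Thus $\{\mu_n^B\}\in\D$.
Optimality for $\omega=\pi$ is Proposition~\ref{prop:two}(i). It holds for every
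other weight because $\ell\equiv0$.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

\subsection{Preliminaries}

Write $\E_{nh}$ for expectation under $P^n_{\theta_{nh}}$, and put
\[
\rho(h)=\norm h\wedge\sqrt n,\qquad
\ell_n(h,\mu)=\sqrt n\,\ell(\theta_{nh},\mu),\qquad
g_n(h)=\sqrt n\,\{w(\theta_{nh},\cdot)-w(\theta_0,\cdot)\}.
\]
The ratio $\norm{w(\theta,\cdot)-w(\theta_0,\cdot)}_\infty/\norm{\theta-\theta_0}$ is bounded
near $\theta_0$. Otherwise it would diverge along some $\theta_0+r_jh_j$ with
$r_j\downarrow0$ and convergent unit vectors $h_j$, contrary to
Assumption~\ref{a:diff}. As $w$ is bounded, there is a constant $C$ such that, for
all $n$, $h$ and $\mu$,
\begin{equation}\label{eq:calm}
|\ell_n(h,\mu)-\ell_n(0,\mu)|\le2\norm{g_n(h)}_\infty\le C\rho(h).
\end{equation}

\begin{lem}\label{lem:S}
There are statistics $S_n\ge0$ and a constant $C'$ such that
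$\E_{nh}S_n^2\le C'(1+\norm h^2)$ for all $n$ and $h$, and
\[
\tau_n(M):=\int_{\rho(h)>M}\rho(h)\,P^n_{\theta_{nh}}\bigl(S_n<\rho(h)\bigr)\,\pi(\theta_{nh})\dd h
\]
satisfies $\lim_{M\to\infty}\limsup_n\tau_n(M)=0$.
\end{lem}

\begin{proof}
Squaring the DQM expansion of $\sqrt{p_\theta}$ shows that, for bounded $f$, the
map $\theta\mapsto P_\theta f$ is differentiable at $\theta_0$ with derivative
$P_{\theta_0}fs^\top$. This matrix is nonsingular for
$f_1=s\one\{\norm s\le c_1\}$ with $c_1$ large. Hence
$\norm{(P_\theta-P_{\theta_0})f_1}$ is at least a positive multiple of
$\norm{\theta-\theta_0}$ on some ball about $\theta_0$. By soundness, some weak
neighborhood of $P_{\theta_0}$ contains no $P_\theta$ with $\theta$ outside this ball.
So there is a finite vector $f_2$ of bounded continuous functions with
$\norm{(P_\theta-P_{\theta_0})f_2}$ bounded away from zero outside the ball.
Stacking $f_1$ and $f_2$, centering and rescaling, we obtain $f$ and $c$ with
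\[
\sup_z\norm{f(z)}\le c,\qquad
2(\norm{\theta-\theta_0}\wedge1)\le\norm{P_\theta f}\le c\norm{\theta-\theta_0}
\quad\text{for all }\theta\in\Theta.
\]

Let $S_n=\norm{n^{-1/2}\sum_if(Z_i)}$. Under $P^n_{\theta_{nh}}$, the vector inside
the norm has a mean $v$ with $2\rho(h)\le\norm v\le c\norm h$. Thus
$\E_{nh}S_n^2\le c^2(1+\norm h^2)$. The inequality of \citet{Hoeffding} states that
$P\{n^{-1/2}\sum_i(Y_i-\E Y_i)\le-r\}\le e^{-r^2/(2c^2)}$ for independent
$Y_i\in[-c,c]$ and $r>0$. With $Y_i=v^\top f(Z_i)/\norm v$ and $r=\rho(h)$, it gives
$P^n_{\theta_{nh}}(S_n<\rho(h))\le e^{-\rho(h)^2/(2c^2)}$. Splitting the integral at
$\norm h=\sqrt n$ and using $\int\pi(\theta_{nh})\dd h=n^{k/2}$, we get
\[
\tau_n(M)\le\norm\pi_\infty\int_{\norm h>M}\norm h\,e^{-\norm h^2/(2c^2)}\dd h+n^{(k+1)/2}e^{-n/(2c^2)}.\qedhere
\]
\end{proof}

\subsection{Proof of part (i)}

Fix $0<L\le M<\sqrt n$, a sample $z$, and $a\in A_0$. Let $\Pi$ be the posterior
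law of $h$, and abbreviate $\mu^B=\mu_n^B(z)$, $\mu=\mu_n(z)$ and $S=S_n(z)$. We
claim that
\begin{equation}\label{eq:key}
\begin{split}
\int_{B_L}\ell_n(h,\mu^B)\dd\Pi\le{}&\int_{B_M}\ell_n(h,\mu)\dd\Pi\\
&+3CS\one\{S>M\}\,\Pi(B_L)+3C\int_{\rho>S\vee M}\rho\dd\Pi.
\end{split}
\end{equation}
We use only \eqref{eq:calm}, $\ell_n\ge0$, $\ell_n(0,a)=0$, and the fact that $\mu^B$
minimizes $\int\ell_n(h,\cdot)\dd\Pi$.

Suppose $S\le M$. Let $\tilde\mu=a$ if $\ell_n(0,\mu)>2CM$, and $\tilde\mu=\mu$
otherwise. In the first case, $\ell_n(h,a)\le CM\le\ell_n(h,\mu)$ on $B_M$. So in
both cases $\ell_n(h,\tilde\mu)\le\ell_n(h,\mu)$ on $B_M$. Off $B_M$ we have $\rho>M$
and $\ell_n(h,\tilde\mu)\le2CM+C\rho\le3C\rho$. The left side of \eqref{eq:key} is at
most $\int\ell_n(h,\mu^B)\dd\Pi\le\int\ell_n(h,\tilde\mu)\dd\Pi$, and the claim follows.

Suppose $S>M$. Comparing $\mu^B$ with $a$ gives
\[
\ell_n(0,\mu^B)\le\int\{\ell_n(h,a)+C\rho\}\dd\Pi\le2C\int\rho\dd\Pi\le2CS+2C\int_{\rho>S}\rho\dd\Pi.
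\]
On $B_L$ we have $\rho\le S$, so $\ell_n(h,\mu^B)\le\ell_n(0,\mu^B)+CS$. Integrating
over $B_L$ proves \eqref{eq:key} in this case too.

Now integrate \eqref{eq:key} against $n^{k/2}m_n(z)\dd\lambda^n(z)$. Since
$n^{k/2}m_n(z)\,\Pi(\mathrm dh)=p^n_{\theta_{nh}}(z)\pi(\theta_{nh})\dd h$ for almost
every $z$, and $S\one\{S>M\}\le S^2/M$, we obtain
\[
J_{n,L}(\mu_n^B;\pi)\le J_{n,M}(\mu_n;\pi)
+\frac{3C}{M}\int_{B_L}\E_{nh}[S_n^2]\,\pi(\theta_{nh})\dd h+3C\tau_n(M).
\]
Take $\liminf_n$, let $M\to\infty$ using Lemma~\ref{lem:S}, and then let
$L\to\infty$. This proves (i) for $\omega=\pi$. For another weight,
$\omega(\theta_{nh})/\pi(\theta_{nh})\to\omega(\theta_0)/\pi(\theta_0)$ uniformly on
balls, so $J_{\mathrm{loc}}$ is multiplied by the same positive constant for every
sequence of rules. \qed

\subsection{Proof of part (ii)}

By Proposition~\ref{prop:two}(ii), $A_0=\M$, so only convergence in distribution
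needs proof. Put
\[
\Lambda_n(u)=\frac{p^n_{\theta_{nu}}}{p^n_{\theta_0}},\qquad
\Lambda(u,\delta)=e^{u^\top I_0\delta-u^\top I_0u/2},\qquad
\Delta_n=\frac{1}{\sqrt n}\sum_iI_0^{-1}s(Z_i).
\]
We use three standard consequences of DQM
\citep[Theorem 7.2, Examples 6.5 and 6.7]{vdV}. For each $u$,
$\Lambda_n(u)-\Lambda(u,\Delta_n)\to0$ in $P^n_{\theta_0}$-probability. For each $h$,
$P^n_{\theta_{nh}}$ is contiguous to $P^n_{\theta_0}$. Finally,
$\Delta_n\rightsquigarrow N(h,I_0^{-1})$ under $P^n_{\theta_{nh}}$. In particular,
$\{\Lambda_n(u)\}_n$ is uniformly integrable under $P^n_{\theta_0}$, since it is
nonnegative, has mean at most one, and has a weak limit of mean one.

Define continuous functions on $\mathcal X\times\mathcal T$ by
\[
G_n=\int g_n(u)\Lambda_n(u)\pi(\theta_{nu})\dd u,\qquad
G(\delta)=\int\dot w_{\theta_0}(\cdot\,;u)\Lambda(u,\delta)\pi(\theta_0)\dd u.
\]
By \eqref{eq:calm}, $\norm{\dot w_{\theta_0}(\cdot\,;u)}_\infty\le C\norm u$, so
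$\delta\mapsto G(\delta)$ is continuous in the supremum norm. Since $W(\theta_0,\cdot)$
is constant, $\mu_n^B$ maximizes $\int G_n\dd\mu$ almost surely under
$P^n_{\theta_0}$. Since $\Lambda(\cdot,\delta)$ is proportional to the
$N(\delta,I_0^{-1})$ density, $\mu_\infty(\delta)$ is the unique maximizer of
$\int G(\delta)\dd\mu$ for almost every $\delta$.

We claim that $\norm{G_n-G(\Delta_n)}_\infty\to0$ in $P^n_{\theta_0}$-probability. Split
both integrals at $B_M$, and restrict expectations to the event
$E=\{S_n\vee\norm{\Delta_n}\le M\}$. For $u\in B_M$, the expected norm of the
difference of the integrands is bounded uniformly in $u$ and $n$, and it tends to
zero by uniform integrability. So the integrals over $B_M$ differ by $o_P(1)$ on
$E$. The rest of $G_n$ has expected norm on $E$ at most $C\tau_n(M)$, because
$\E_{n0}[\one_E\Lambda_n(u)]\le P^n_{\theta_{nu}}(S_n<\rho(u))$ when $\rho(u)>M$. The
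rest of $G(\delta)$ tends to zero as $M\to\infty$, uniformly for bounded $\delta$. As
$S_n$ and $\Delta_n$ are tight, letting $n\to\infty$ and then $M\to\infty$ proves the
claim.

The function $\Gamma(\mu,\delta)=\max_{\mu'\in\M}\int G(\delta)\dd\mu'-\int G(\delta)\dd\mu$ is
continuous, and
\[
0\le\Gamma(\mu_n^B,\Delta_n)\le2\norm{G_n-G(\Delta_n)}_\infty
\]
almost surely under $P^n_{\theta_0}$. By contiguity, $\Gamma(\mu_n^B,\Delta_n)\to0$ in
$P^n_{\theta_{nh}}$-probability. The pair $(\mu_n^B,\Delta_n)$ is tight because $\M$ is
compact. Every subsequential weak limit $(\mu,\Delta)$ has $\Delta\sim N(h,I_0^{-1})$ and
$\Gamma(\mu,\Delta)=0$, so $\mu=\mu_\infty(\Delta)$ almost surely. \qed

\section{Counterexamples under separation at one point}\label{app:eg}

Let $\Theta=\R$, $Z_i\sim N(\theta,1)$ and $\theta_0=0$, and let the prior be $N(0,1)$.
The posterior is $N(\bar\theta_n,\sigma_n^2)$, where $\sigma_n^2=1/(n+1)$ and
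$\bar\theta_n=\sigma_n^2\sum_iZ_i$. Let $F_X$ and $F_T$ be uniform on $\{0,1\}$. A coupling
is then determined by $q=\mu\{(1,1)\}\in[0,1/2]$.

Take $w(\theta,x,t)=xt\,\gamma(\theta)$, where $\gamma$ is bounded and differentiable,
$|\gamma'|\le1$ and $\gamma(0)=0$. Then $W=q\gamma(\theta)$.
Assumptions~\ref{a:model}--\ref{a:prior} hold everywhere with $p=1$, and
Assumption~\ref{a:gap} holds at $0$, where $A_0=\M$. Every Bayesian rule chooses
$q=1/2$ if the posterior mean of $\gamma$ is positive and $q=0$ if it is negative.

\begin{eg}[The Bayesian rule need not converge]\label{eg:osc}
For $\theta\ne0$, let
\[
\gamma(\theta)=\frac{\theta^2\sin\psi(\theta)}{2(1+\theta^2)},\qquad
\psi(\theta)=\log\log(e+\theta^{-2}).
\]
Then $\gamma'(0)=0$, and $|\theta\psi'(\theta)|\le2$ gives
$|\gamma'(\theta)|\le2|\theta|/(1+\theta^2)\le1$. For $u\ne0$ we have
$\psi(\sigma_nu)-\psi(\sigma_n)\to0$. Hence
$2\sigma_n^{-2}\gamma(\sigma_nu)-u^2\sin\psi(\sigma_n)$ tends to zero, and its absolute
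value is at most $2u^2$.

Under $P_0^n$, a posterior draw divided by $\sigma_n$ is unconditionally centered
normal with variance in $[1,2]$, so its density is at most $e^{-u^2/4}$. Dominated
convergence gives
\[
2\sigma_n^{-2}\int\gamma(\theta)\pi_n(\theta|Z^n)\dd\theta
=(1+\bar\theta_n^2/\sigma_n^2)\sin\psi(\sigma_n)+o_{P_0^n}(1).
\]
The sequence $\psi(\sigma_n)$ diverges with increments tending to zero. So
$\sin\psi(\sigma_n)$ tends to $1$ along one subsequence and to $-1$ along another. With
probability tending to one, the rule chooses $q=1/2$ along the first and $q=0$ along
the second. Thus $\{\mu_n^B\}\notin\D(0)$. $\blacksquare$
\end{eg}

\begin{eg}[A weight other than the prior]\label{eg:weight}
Let $\gamma=\sin$, let $b$ be its first positive zero, and let $\omega$ be uniform on
$(-1,b)$. The posterior mean of $\gamma$ is $e^{-\sigma_n^2/2}\sin\bar\theta_n$. The risk of
$\mu_n^B$ is therefore $|\sin\theta|/2$ times the probability that $\sin\bar\theta_n$ and
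$\sin\theta$ differ in sign. If $\theta\in(-1,b)$ is at distance $u/\sqrt n$ from the
nearest zero of $\gamma$, this probability tends to $\Phi(-u)$, where $\Phi$ is the
standard normal distribution function. It is also at most a constant times
$e^{-u^2/4}$. By dominated convergence, the two sides of $0$ and the left side of $b$
each contribute
\[
\kappa=\frac1{2(1+b)}\int_0^\infty u\,\Phi(-u)\dd u>0
\]
to the limit of $J_n(\mu_n^B;\omega)=n\int R(\mu_n^B,\theta)\omega(\theta)\dd\theta$, which is
$3\kappa$.

Modify the rule to choose $q=1/2$ whenever $|\bar\theta_n-b|\le n^{-1/4}$. This removes the
contribution at $b$, and the limit becomes $2\kappa$. The modified rule is in $\D$.
Indeed, at a zero of $\gamma$ we have $A_0=\M$, and the probability of choosing $q=1/2$
converges under every local alternative. At any other point, the rule picks the unique
optimal coupling except with exponentially small probability. $\blacksquare$
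\end{eg}

\end{document}
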